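# CONTINUOUS MULTI-ARMED BANDITS AND LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

A short proof is given of Mandelbaum's index theorem for continuous time bandits with independent arms and bounded rewards. Each reward process is replaced by its least squares approximation among adapted nonincreasing processes. The first order conditions of this approximation show that the replacement lowers the value of no strategy, and that it preserves the value of a greedy strategy for the new arms. That strategy is therefore optimal. When the index processes are continuous, the approximations are their lower envelopes and the greedy strategy is an index strategy. It is the only index strategy if, in addition, no two envelopes are flat at a common level. The proof uses no discretization, Snell envelopes, excursion theory or stochastic representation theorem.

**Table of contents**

1. Introduction
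2. The bandit model
3. Solution for deteriorating arms
4. Approximating an arm by a deteriorating one
5. Solution for general arms
6. Future research

*Key words and phrases.* Multi-armed bandits, Gittins index, optional increasing path, isotonic regression.

## 1. Introduction.

**1.1.** A gambler divides time among $d$ independent arms so as to maximize the expected discounted reward. Gittins [10] showed that in discrete time one should pull an arm with the highest index, and Karatzas [11] did the same for diffusions. Mandelbaum [14] formulated the general continuous time problem. His main result, Theorem 15 of [14], states under three hypotheses that an index strategy exists, is unique and is optimal, and it expresses the value through the lower envelopes of the indices. Our purpose is to derive all of that theorem from the projection theorem in Hilbert space.

**1.2.** The idea can be seen in a deterministic example with discount rate $1$. A mine yields at rate $1$ for the first $a$ units of work. It then yields nothing for $\log 2$ units, while a shaft is dug, and afterwards yields at rate $1$ forever. Call this yield $Z$. The nonincreasing function $L$ closest to $Z$ in $L^2(e^{-u}du)$ equals $1$ before $a$ and $1/2$ from $a$ on. It is also the running minimum of the index of the mine.

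Suppose the miner is paid $L$ instead of $Z$. He gains during the digging and loses afterwards, and with uninterrupted work the two amounts cancel. Interruptions discount the loss at least as heavily as the gain, so he is never worse off. If he interrupts only when $L$ changes, the cancellation is again exact.

**1.3.** For a general arm, let $L$ be the projection of the reward process $Z$ on the *adapted* nonincreasing processes, in $L^2(P\otimes e^{-\beta u}du)$. Perturbing $L$ gives

$$\langle Z-L,q\rangle\le 0,\qquad \langle Z-L,f(L)\rangle=0 \tag{1.1}$$

for adapted nonincreasing $q$ with values in $[0,1]$ and bounded Borel $f$. From the point of view of one arm, a strategy is just a nonincreasing weight $q$, namely the extra discount caused by time spent on the other arms. For the greedy strategy this weight is a function of $L$. The two relations (1.1) thus give an upper bound on all values and show that the greedy strategy attains it. The index enters only afterwards, when $L$ is identified.

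**1.4.** The proof in [14] passes to the limit from discrete bandits. El Karoui and Karatzas [8] work directly in continuous time, using a martingale analysis of the stopping problems attached to Whittle's retirement option [17]; see also [9]. Kaspi and Mandelbaum [13] use excursion theory. The shortest proofs known to us are those of Bank and Küchler [4] and of Bao, Cai and Wu [5]. The first rests on the representation theorem of Bank and El Karoui [2] and on semicontinuity properties of the index. The second uses a family of Snell envelopes, the regularity of their optimal stopping times in the retirement reward, and differentiation with respect to that reward.

In each of these later proofs, a substantial theory of a single arm comes before the allocation argument. Here that theory is replaced by the few lines of Proposition 3 and, for the identification with the index, by Theorem 4. Besides the projection theorem we use only standard facts about integrals and conditional expectations. The novelty claimed is in the proof. The later papers already weaken the hypotheses of [14], and they cover situations, such as unbounded rewards, that we do not treat.

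**1.5.** Several ingredients are borrowed. The reduction to deteriorating arms and the priority strategy of Section 3 come from [14], although we prove what we need of them. The plan of bounding every strategy by a nonincreasing charge, with equality for the greedy one, is Weber's [16] and was carried to continuous time in [13]. The treatment of a strategy as a nonincreasing weight goes back to Varaiya, Walrand and Buyukkoc [15] and is also used in [5]. Relations of the form (1.1) are classical in isotonic regression [6, 7].

Our projection is also a quadratic monotone follower problem. The connection of such problems with optimal stopping is well known [12], and they can be solved by the same representation theorem that yields the index [1, 2, 3]. The identification in Theorem 4 is therefore to be expected from that literature. What we have not seen before is the reverse route, which starts from the projection and obtains the index theorem from it directly.

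**1.6.** Section 2 sets up the model. Section 3 treats deteriorating arms, mostly path by path, and Section 4 treats a single arm. The main result is Theorem 5 in Section 5. A reader who wants only an optimal strategy and its value may skip Sections 3.3 and 4.2.

## 2. The bandit model.

**2.1.** Arm $i$, $i=1,\dots,d$, consists of a complete right-continuous filtration $F_i$ and a bounded $F_i$-progressively measurable reward process $Z_i$. This includes the continuous adapted rewards of [14]. The $\sigma$-fields $F_i(\infty)$ are independent. After scaling, $|Z_i|\le1$ for all $i$. Put

$$F(s)=F_1(s_1)\vee\dots\vee F_d(s_d),\quad s\in R_+^d,\qquad\qquad H_i=\bigvee_{j\ne i}F_j(\infty).$$

With $\mathbf 1=(1,\dots,1)$, we have

$$F(s)=\bigcap_{\delta>0}F(s+\delta\mathbf 1). \tag{2.1}$$

Indeed, let $\xi=\prod_j\xi_j$ with $\xi_j$ bounded and $F_j(\infty)$-measurable. Then $E[\xi\mid F(s+\delta\mathbf 1)]=\prod_jE[\xi_j\mid F_j(s_j+\delta)]$ converges in $L^2$ to $E[\xi\mid F(s)]$ as $\delta\downarrow0$. By linearity and density, this convergence extends to the indicator of any event in the right side of (2.1).

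**2.2.** A *strategy* is a process $T=(T_1,\dots,T_d)$ such that:

2.2.A. Each $T_i$ is nondecreasing, $T_i(0)=0$, and $\sum_iT_i(t)=t$ for all $t\ge0$.

2.2.B. $\{T(t)\le s\}\in F(s)$ for all $t\geq0$ and $s\in R_+^d$, the order being coordinatewise.

By 2.2.A, each $T_i$ is Lipschitz with constant $1$. Fix $\beta>0$. For bounded measurable processes $X=(X_1,\dots,X_d)$, let

$$R(T;X)=\sum_i\int_0^\infty e^{-\beta t}X_i(T_i(t))\,dT_i(t).$$

A strategy is *optimal* if it maximizes $V(T)=ER(T;Z)$. A change of variable and Fubini's theorem give two other forms of $R$:

$$R(T;X)=\int_0^\infty\beta e^{-\beta t}\sum_i\int_0^{T_i(t)}X_i(u)\,du\,dt, \tag{2.2}$$

$$R(T;X)=\sum_i\int_0^\infty e^{-\beta u}Q_i(u)X_i(u)\,du. \tag{2.3}$$

Here the *weight* of arm $i$ under $T$ is

$$Q_i(u)=e^{\beta u}\int_0^\infty\beta e^{-\beta t}1\{T_i(t)>u\}\,dt=\int_0^\infty\beta e^{-\beta r}1\{T_i(u+r)>u\}\,dr. \tag{2.4}$$

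**2.3.** The *index* of arm $i$ at time $t$ is

$$M_i(t)=\operatorname*{ess\,sup}_{\tau>t}\frac{E\big[\int_t^\tau e^{-\beta u}Z_i(u)\,du\mid F_i(t)\big]}{E\big[\int_t^\tau e^{-\beta u}\,du\mid F_i(t)\big]}, \tag{2.5}$$

where $\tau$ ranges over $F_i$-stopping times, possibly infinite. When $M_i$ has continuous paths, its *lower envelope* is $\underline M_i(t)=\min_{u\le t}M_i(u)$.

Say that $T_i$ *increases at* $t$ if $T_i(t')>T_i(t)$ for all $t'>t$. An *index strategy* is a strategy such that almost surely, for all $i$ and $t$,

$$T_i\text{ increases at }t\quad\Longrightarrow\quad M_i(T_i(t))=\max_jM_j(T_j(t)). \tag{2.6}$$

Two nonincreasing functions are *simultaneously flat* if there is a value that each of them takes on an interval of positive length.

## 3. Solution for deteriorating arms.

**3.1.** Throughout this section, $L_i$ is an $F_i$-adapted process with right-continuous nonincreasing paths in $[-1,1]$. We merge the arms in decreasing order of reward, and break ties in favor of the smaller label.

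DEFINITION. For $i\ne j$, the pair $(i,u)$ *precedes* $(j,v)$ if $L_i(u)>L_j(v)$, or if $L_i(u)=L_j(v)$ and $i<j$. A point $s\in R_+^d$ is a *cut* if $(i,u)$ precedes $(j,v)$ whenever $i\neq j$, $u<s_i$ and $v>s_j$.

Of two pairs from different arms, exactly one precedes the other. Let $a_j(x)\le b_j(x)$ be the lengths, possibly infinite, of the intervals $\{v:L_j(v)>x\}$ and $\{v:L_j(v)\ge x\}$. Put

$$D_i(x)=\sum_{j<i}b_j(x)+\sum_{j>i}a_j(x).$$

Then $D_i(L_i(u))$ is the total length of those parts of the other arms that precede $(i,u)$. Note that the random function $D_i$ is $H_i$-measurable.

**3.2.** The greedy strategy moves through the cuts.

**PROPOSITION 1.** *For each $t\ge0$ there is exactly one cut $I(t)$ whose coordinates sum to $t$. The process $I$ is a strategy, and for every strategy $T$, pathwise,*

$$R(T;L)\le R(I;L)=\int_0^\infty e^{-\beta t}\max_jL_j(I_j(t))\,dt. \tag{3.1}$$

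*On each path, the weights of $I$ are*

$$Q_i(u)=e^{-\beta D_i(L_i(u))}\quad\text{for almost every }u. \tag{3.2}$$

PROOF. *Construction.* Any two cuts $s,s'$ are comparable. Otherwise we could pick $s_i<u<s_i'$ and $s_j'<v<s_j$, and each of $(i,u)$, $(j,v)$ would precede the other. So there is at most one cut with sum $t$, and it is nondecreasing in $t$.

To find it, let $x=\inf\{y:\sum_ja_j(y)\le t\}\in[-1,1]$. Since $a_j(x+)=a_j(x)$ and $a_j(x-)=b_j(x)$, we have $\sum_ja_j(x)\le t\le\sum_jb_j(x)$. Start from $s_j=a_j(x)$ and raise the coordinates toward $b_j(x)$, one after another in the order $1,\dots,d$, until their sum is $t$. If $i\ne j$, $u<s_i$ and $v>s_j$, then $L_i(u)\ge x\ge L_j(v)$. If both are equalities, coordinate $i$ has been raised while coordinate $j$ is still below $b_j(x)$, so $i<j$. Hence $s$ is a cut, and $I$ satisfies 2.2.A.

*Property 2.2.B.* The construction is a measurable function of the paths. Fix $s\in R^d_+$ and $\delta>0$, and let $I^\delta$ be built from the frozen paths $L_j(\,\cdot\wedge(s_j+\delta))$. By monotonicity, to decide whether a point $r$ is a cut it suffices to test $v\in(r_j,r_j+\delta]$. The original and frozen paths therefore have the same cuts $r\le s$. Thus
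$$\{I(t)\le s\}=\{I^\delta(t)\le s\}\in F(s+\delta\mathbf 1),$$
and (2.1) applies.

*Relation (3.1).* With $t$ and $x$ as above, $r\mapsto\int_0^r(L_i(u)-x)\,du$ is maximal at $r=I_i(t)$, because $a_i(x)\le I_i(t)\le b_i(x)$. Sum over $i$ and use (2.2) to get the inequality.

Next, suppose that $I_i$ increases at $t$. For $j\ne i$ and $v>I_j(t)$, the cut $I(t')$, with $t'$ slightly larger than $t$, gives $L_i(I_i(t))\ge L_j(v)$. By right continuity,

$$I_i\text{ increases at }t\quad\Longrightarrow\quad L_i(I_i(t))=\max_jL_j(I_j(t)). \tag{3.3}$$

The derivatives of the $I_i$ sum to $1$ almost everywhere, so the equality in (3.1) follows.

*Relation (3.2).* Let $\theta(u)=u+D_i(L_i(u))$ and $j\neq i$. If $u<I_i(t)$, no $(j,v)$ with $v>I_j(t)$ precedes $(i,u)$, so $\theta(u)<t$. If $u>I_i(t)$, every $(j,v)$ with $v<I_j(t)$ precedes $(i,u)$, so $\theta(u)>t$. Hence $1\{I_i(t)>u\}=1\{t>\theta(u)\}$ for almost every $(u,t)$. Substitute this in (2.4). □

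**3.3.** The next statement concerns individual sample paths.

**PROPOSITION 2.** *Suppose that each $L_i$ is the lower envelope of a continuous function $M_i$. Then $I$ satisfies (2.6). If no two of the $L_i$ are simultaneously flat, $I$ is the only path that satisfies 2.2.A and (2.6).*

PROOF. Let $I_i$ increase at $t$, let $s=I(t)$ and let $j\ne i$. Suppose that $M_j(s_j)>L_j(s_j)$. Then $s_j>0$, and by continuity $L_j(v)=L_j(v')$ for some $v<s_j<v'$. Choose $t'>t$ with $I_j(t')<v'$, and then $u$ with $s_i<u<I_i(t')$. The cut $I(t)$ shows that $(j,v)$ precedes $(i,u)$. The cut $I(t')$ shows that $(i,u)$ precedes $(j,v')$. This contradicts $L_j(v)=L_j(v')$. Therefore, by (3.3),

$$M_j(s_j)=L_j(s_j)\le L_i(s_i)\le M_i(s_i),$$

which is (2.6).

Now let $T$ satisfy 2.2.A and (2.6). Given $w<T_i(t)$, let $t'<t$ be the last time at which $T_i$ equals $w$. Then $T_i$ increases at $t'$, so $M_i(w)\ge M_j(T_j(t'))\ge L_j(T_j(t))$ for all $j$. Minimizing over $w\le u$ yields

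$$L_i(u)\ge L_j(v)\quad\text{whenever }u<T_i(t)\text{ and }v>T_j(t). \tag{3.4}$$

If $T(t)\ne I(t)$, there are $i\neq j$ with $I_i(t)<T_i(t)$ and $T_j(t)<I_j(t)$. Take any $u\in(I_i(t),T_i(t))$ and $v\in(T_j(t),I_j(t))$. Then (3.4) gives $L_i(u)\ge L_j(v)$, and the cut $I(t)$ gives the reverse inequality. So $L_i$ and $L_j$ are simultaneously flat. □

## 4. Approximating an arm by a deteriorating one.

**4.1.** We now fix one arm and drop its subscript. Consider the Hilbert space $L^2(P\otimes e^{-\beta u}du)$, with inner product

$$\langle X,Y\rangle=E\int_0^\infty e^{-\beta u}X(u)Y(u)\,du.$$

The projection theorem states that a nonempty closed convex set $C$ contains a unique point $p$ nearest to $Z$, and that

$$\langle Z-p,\,Y-p\rangle\le0\quad\text{for all }Y\in C. \tag{4.1}$$

Let $K$ be the convex set of adapted processes with right-continuous nonincreasing paths in $[-2,2]$. Members of $K$ that agree almost everywhere are indistinguishable.

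The set $K$ is closed. Given a convergent sequence in $K$, pass to a subsequence that converges almost everywhere. Its pointwise upper limit $Y$ is adapted and nonincreasing. The process $Y(u+)$ belongs to $K$ because the filtration is right continuous, and on each path it differs from $Y(u)$ for only countably many $u$.

DEFINITION. The *projection* of the arm is the point $L$ of $K$ nearest to $Z$.

**PROPOSITION 3.** *The projection takes values in $[-1,1]$ and has the following properties.*

4.1.A. *$\langle Z-L,q\rangle\le0$ for every $q\in K$ with $0\le q\le1$.*

4.1.B. *$\langle Z-L,f(L)\rangle=0$ for every bounded Borel function $f$.*

PROOF. Truncating $L$ at $\pm1$ keeps it in $K$ and does not increase its distance from $Z$. By uniqueness, $|L|\le1$. Hence $L+q\in K$, and (4.1) gives 4.1.A.

If $|f|\le1$ and $f$ is Lipschitz with constant $1$, then $x\pm f(x)$ are continuous and nondecreasing in $x$. So both $L+f(L)$ and $L-f(L)$ lie in $K$, and (4.1) gives 4.1.B for this $f$. The finite signed measure $B\mapsto\langle Z-L,1_B(L)\rangle$ on $[-1,1]$ thus annihilates all Lipschitz functions, and must vanish. □

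**4.2.** It remains to relate the projection to the index. Definition (2.5) will be used at deterministic times only.

**THEOREM 4.** *The projection $L$ is the largest $Y\in K$ such that $Y(t)\le M(t)$ a.s. for each $t$. In particular, if $M$ has a continuous version, then $L$ is indistinguishable from its lower envelope $\underline M$.*

PROOF. *The projection lies below the index.* Fix $t\geq 0$ and a real number $m$. Let $\tau=\inf\{u:L(u)\le m\}$ and $B=\{L(t)>m\}=\{\tau>t\}$. By 4.1.B, the process $1_{[0,\tau)}=1\{L>m\}$ is orthogonal to $Z-L$. For $A\in F(t)$ with $A\subset B$, property 4.1.A applies to $1_{[0,\tau)}-1_A1_{[t,\tau)}$. Since $L>m$ before $\tau$, we obtain

$$\langle Z-m,1_A1_{[t,\tau)}\rangle\ge\langle Z-L,1_A1_{[t,\tau)}\rangle\ge0.$$

As $A$ is arbitrary, the stopping time equal to $\tau$ on $B$ and to $\infty$ elsewhere makes the ratio in (2.5) at least $m$ on $B$. Letting $m$ range over the rationals gives $L(t)\le M(t)$ a.s.

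*It is the largest such process.* Let $Y\in K$ satisfy $Y(t)\le M(t)$ a.s. for each $t$. We show that requiring the approximation to stay above $Y$ costs nothing. The sets

$$K^t=\{X\in K:X\ge Y\text{ on }[0,t)\text{ a.s.}\}$$

are closed and convex, contain $Y$, and decrease from $K^0=K$. Let $L^t$ be the point of $K^t$ nearest to $Z$, and put $h(t)=\|Z-L^t\|^2$. We claim that

$$L^t(t)\ge Y(t)\quad\text{a.s.} \tag{4.2}$$

Fix $\varepsilon>0$ and let $B=\{L^t(t)+\varepsilon\le Y(t)\}$. Take $A\in F(t)$ with $A\subset B$, and a stopping time $\tau>t$. The process $L^t+\varepsilon1_A1_{[t,\tau)}$ belongs to $K^t$, because on $A$ its value at $t$ is at most $Y(t)$ while its earlier values are at least $Y(t)$. By the monotonicity of $L^t$ and (4.1),

$$E\Big[1_A\int_t^\tau e^{-\beta u}\big(Z(u)-L^t(t)\big)\,du\Big]\le\langle Z-L^t,1_A1_{[t,\tau)}\rangle\le0.$$

Since $A$ and $\tau$ are arbitrary, $M(t)\le L^t(t)\le Y(t)-\varepsilon$ a.s. on $B$. Thus $B$ is null, which proves (4.2).

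For $\delta>0$, replace $L^t$ by $L^t\vee Y$ on $[0,t+\delta)$. The new process lies in $K^{t+\delta}$ and differs from $L^t$ only on $[t,t+\delta)$. For $|z|\le1$ and $|x|,|y|\le2$, we have $|(z-x)^2-(z-y)^2|\le6|x-y|$. Hence

$$0\le h(t+\delta)-h(t)\le6\int_t^{t+\delta}E\big(Y(u)-L^t(u)\big)^+du.$$

The integrand is at most $4$, and by (4.2) and right continuity it tends to $0$ as $u\downarrow t$. So $h$ is Lipschitz with right derivative $0$ everywhere, and is constant. Uniqueness of the nearest point in $K$ gives $L^t=L$ for every $t$. Therefore $L\ge Y$.

Finally, let $M$ be continuous. Then $\underline M\in K$ and $\underline M\le M$, so $\underline M\le L$. Conversely, almost surely $L\le M$ at all rational times, hence at all times. Since $L$ is nonincreasing, $L\le\underline M$. □

## 5. Solution for general arms.

**5.1.** Let $L_i$ be the projection of arm $i$, and let $I$ be the strategy that Proposition 1 builds from $L=(L_1,\dots,L_d)$. Consider two conditions:

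5.1.A. The index processes $M_i$ have versions with continuous paths.

5.1.B. With probability $1$, no two of their lower envelopes are simultaneously flat.

**THEOREM 5.** *For independent arms with bounded rewards, as in Section 2.1, the following hold.*

(i) *The strategy $I$ is optimal, and*

$$V(I)=E\int_0^\infty e^{-\beta t}\max_jL_j(I_j(t))\,dt.$$

(ii) *Under 5.1.A, $I$ is an index strategy, and*

$$V(I)=E\int_0^\infty e^{-\beta t}\max_j\underline M_j(I_j(t))\,dt. \tag{5.1}$$

(iii) *Under 5.1.A and 5.1.B, every index strategy is indistinguishable from $I$.*

PROOF. Let $T$ be a strategy, with weights $Q_i$. The function $u\mapsto T_i(u+r)-u$ is continuous and nonincreasing. By (2.4), $Q_i$ therefore has right-continuous nonincreasing paths in $[0,1]$.

Apply 2.2.B with $s_i=u$ and $s_j=t$ for $j\ne i$. This gives $\{T_i(t)\le u\}\in F_i(u)\vee H_i$ for all $t$, so $Q_i(u)$ is measurable with respect to $F_i(u)\vee H_i$. Since $H_i$ is independent of $F_i(\infty)$,

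$$q_i(u):=E[Q_i(u)\mid F_i(\infty)]=E[Q_i(u)\mid F_i(u)].$$

Choosing versions at rational $u$ and taking right limits, we obtain a version of $q_i$ that is $F_i$-adapted, right continuous and nonincreasing, with values in $[0,1]$. The process $Z_i-L_i$ is $F_i(\infty)$-measurable. Hence (2.3) and 4.1.A give

$$V(T)-ER(T;L)=\sum_i\langle Z_i-L_i,q_i\rangle\le0. \tag{5.2}$$

Now take $T=I$. The random function $D_i$ is independent of $F_i(\infty)$, so by (3.2),

$$q_i=f_i(L_i)\ \text{ almost everywhere},\qquad\text{where }f_i(x)=Ee^{-\beta D_i(x)}.$$

By 4.1.B, equality holds in (5.2) for $I$. Together with (3.1), this shows that for every strategy $T$,

$$V(T)\le ER(T;L)\le ER(I;L)=V(I).$$

The formula for $R(I;L)$ in (3.1) completes (i). Under 5.1.A, Theorem 4 gives $L_i=\underline M_i$ for all $i$. Then (5.1) follows from (i), and the remaining assertions follow from Proposition 2. □

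**5.2.** Theorem 5 contains Theorem 15 of [14]. Conditions 5.1.A and 5.1.B are its hypotheses 7.7.A and 7.9.A, and (2.6) and (5.1) are its relations (7.2) and (7.3). Its third hypothesis, 7.7.B, requires the indices of discretized arms to converge uniformly on compact sets. That hypothesis has not been used.

REMARK. Without 5.1.B, an index strategy other than $I$ need not be optimal. Let two arms have the same deterministic, bounded, continuous and strictly increasing reward $z$. Their indices are equal and continuous, so $T(t)=(t/2,t/2)$ satisfies (2.6). It earns $\int_0^\infty e^{-\beta t}z(t/2)\,dt$, which is less than the reward from pulling one arm forever.

## 6. Future research.

**6.1.** Independence was used to prove (2.1) and to average the weights over the other arms. El Karoui and Karatzas [9] construct optimal strategies under a weaker, conditional form of independence. It would be of interest to know how much of their theory follows from a projection.

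**6.2.** Boundedness of the rewards kept the perturbations in Section 4 inside $K$ and made $h$ Lipschitz. Rewards that are merely integrable need not lie in the Hilbert space, and would call for a truncation or another convex loss function. We have not pursued this extension.
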